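# A Short Proof for Learning Minimal Separating DFAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Farzan, Clarke, Tsay, and Wang proved that their algorithm $L^{Sep}$ learns a minimal separating DFA of two disjoint regular languages with $O((n_1n_2)^2+n_1n_2\log m)$ membership queries and at most $4n_1n_2-1$ containment queries. Here $n_1,n_2$ are the sizes of the minimal DFAs of the languages, and $m$ bounds the length of counterexamples. We give a short, self-contained proof of this theorem for the same algorithm. One count replaces the construction of a three-valued target automaton, its Myhill–Nerode theory, and the proof of convergence to it. The count also gives a stronger result: $L^{Sep}$ asks fewer than $4(n_1+n_2)$ containment queries.

## 1 Introduction

Assume-guarantee reasoning proves that a system with components $M_1$ and $M_2$ has a property $P$ by finding an assumption $A$ for the rule

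$$\frac{\mathcal L(M_2)\subseteq\mathcal L(A)\qquad \mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(P)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(P)}.$$

The premises say that $A$ accepts all of $L_1=\mathcal L(M_2)$ and none of $L_2=\mathcal L(M_1)\setminus\mathcal L(P)$. As Gupta *et al.* [4] observed, a smallest assumption is therefore a minimal separating DFA. Early learners for this problem appear in [3, 4], and Leucker and Neider [6] survey the area.

Chen *et al.* [2] obtained polynomial query bounds with the algorithm $L^{Sep}$. They combine $L_1$ and $L_2$ into one three-valued target automaton. They then extend to such automata the analysis of Angluin's $L^*$ [1], in the version of Rivest and Schapire [10] (see [11] for a compact account of the two-valued case).

Later work has produced other algorithms. Moeller *et al.* [7] and Laumen *et al.* [5] work with a weaker teacher. The algorithm of [5] is simple, but the query bounds proved for it are exponential. One can also learn $L_1$ and $L_2$ individually, following Moerman's approach to product automata [8], and separate them afterwards. That route gives additive bounds. However, it relies on the full analysis of a DFA learner, and it does not establish a bound for $L^{Sep}$.

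In this paper we prove the correctness and complexity theorems for $L^{Sep}$ itself (Theorems 1 and 2 of [2]) directly from the definitions. The algorithm and the short argument for minimality come from [2], and the binary search on counterexamples comes from [10]. Our count is a partition refinement argument in the manner of Moore [9]. The closest earlier idea is Moerman's observation, for his componentwise learners, that every counterexample advances at least one component [8]. Our contribution is to show that such a count applies to the single, undecomposed table of $L^{Sep}$, where it replaces the whole convergence analysis. To our knowledge, the resulting additive bound for $L^{Sep}$ is new.

Section 2 fixes notation, and Section 3 compares the two proofs. Section 4 contains the algorithm and the entire proof. Section 5 concludes.

## 2 Preliminaries

Fix an alphabet $\Sigma$ of $k$ letters, and let $\lambda$ be the empty string. As in [2], $O$-notation treats $k$ as a constant. All automata have total transition functions. A DFA *separates* languages $X$ and $Y$ if it accepts every string of $X$ and rejects every string of $Y$. It is a *minimal* separating DFA if no DFA with fewer states does so.

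**Definition 1.** A *3DFA* $\mathcal C$ is a deterministic finite automaton whose states are labeled $+$, $-$, or $?$. We write $\mathcal C(w)$ for the label of the state reached on $w$, and put

$$K_1=\{w\mid \mathcal C(w)=+\},\qquad K_2=\{w\mid \mathcal C(w)=-\}.$$

A DFA is *consistent* with $\mathcal C$ if it separates $K_1$ and $K_2$.

Throughout, $L_1$ and $L_2$ are disjoint regular languages, and the minimal DFA of $L_i$ has $n_i$ states. Let $f(w)$ be $+$ if $w\in L_1$, $-$ if $w\in L_2$, and $?$ otherwise. The learner knows only $\Sigma$ and may ask two kinds of queries.

- A **membership query** on $w$ returns $f(w)$.
- A **containment query** asks whether $X\subseteq L_i$, or whether $L_i\subseteq X$, for a language $X$ given by a DFA. If the inclusion fails, the teacher returns an arbitrary *counterexample*: a string in its left side but not in its right side.

Let $m\ge1$ bound the lengths of the counterexamples returned.

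## 3 Overview of the Proof

The proof in [2] measures progress toward a target. It proceeds as follows.

1. A product construction gives a 3DFA that computes $f$.
2. A three-valued Myhill–Nerode theorem describes the smallest such 3DFA.
3. Each counterexample forces a new state into the candidate, whose size never exceeds that of the target.
4. Unless the algorithm stops earlier, the candidate becomes the target. A characterization of sound and complete 3DFAs then shows that all checks succeed.

We use none of these steps. Instead, let $r_i\le n_i$ be the number of classes of strings that the current experiments can tell apart with respect to $L_i$ alone. The number of distinct rows is at most the *product* $r_1r_2$, while every new experiment raises the *sum* $r_1+r_2$. These two facts bound both dimensions of the table and the number of rounds. We count classes in all of $\Sigma^*$, including those the learner has not met, so we never have to compare one candidate with the next.

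Counting target states cannot give the additive bound. Take $L_1=(a^{2p})^*$ and $L_2=a(a^{2q})^*$ over $\Sigma=\{a\}$, with $p,q$ coprime. Then $n_1=2p$ and $n_2=2q$, but $f(a^j)$ has least period $2pq$, so the target has $n_1n_2/2$ states.

## 4 The $L^{Sep}$ Algorithm

The algorithm keeps a set $S$ of strings and a set $E$ of *experiments*, both initially $\{\lambda\}$. The *row* of any string $u$ is

$$\mathrm{row}(u)=\big(f(ue)\big)_{e\in E}.$$

The *observation table* stores the rows of $S\cup S\Sigma$. Each entry is obtained by one membership query and then kept. A *round* consists of the following steps. When a containment query fails, the round jumps to the last step.

### Candidate Generation

While some string of $S\Sigma$ has a row different from the rows of all strings in $S$, add that string to $S$. The strings of $S$ thus always have pairwise distinct rows, since distinct rows stay distinct when $E$ grows.

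Then form the 3DFA $\mathcal C$ with state set $S$ and initial state $\lambda$. State $s$ has label $f(s)$, and its $a$-successor is the unique $t\in S$ with $\mathrm{row}(t)=\mathrm{row}(sa)$.

### Completeness Checking

Ask whether $K_1\subseteq L_1$ and whether $K_2\subseteq L_2$.

We do not count a test of the form $\emptyset\subseteq L_i$ as a query. This convention is used only when $n_1=n_2=1$. In that case the bound of three queries in [2] also requires it, because a successful round makes four tests.

### Finding the Minimal Consistent DFA

Compute a DFA $\mathcal A$ with the fewest states among those consistent with $\mathcal C$. A consistent DFA exists: take $\mathcal C$ and accept in the states labeled $+$. A smallest one can thus be found without queries, by testing DFAs in order of size. Any other exact method, such as the one in [2], serves equally well.

### Soundness Checking

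Ask whether $L_1\subseteq\mathcal L(\mathcal A)$ and whether $L_2\subseteq\Sigma^*\setminus\mathcal L(\mathcal A)$. If both hold, output $\mathcal A$ and stop.

**Lemma 1.** *If a round outputs $\mathcal A$, then $\mathcal A$ is a minimal separating DFA for $L_1$ and $L_2$. If it receives a counterexample $w$, then $f(w)\ne\mathcal C(w)$.*

*Proof.* An output $\mathcal A$ separates $L_1$ and $L_2$ by the soundness check. Every DFA that separates them also separates their subsets $K_1$ and $K_2$, so it has at least as many states as $\mathcal A$.

A counterexample to completeness lies in $K_i\setminus L_i$ for some $i$. A counterexample to soundness lies in $L_i\setminus K_i$ for some $i$, because $\mathcal A$ accepts all of $K_1$ and rejects all of $K_2$. In both cases $f(w)\neq\mathcal C(w)$. □

### Finding an Experiment

Let $w=a_1\cdots a_\ell$ be the counterexample. For $0\le j\le\ell$, let $s_j\in S$ be the state of $\mathcal C$ after reading $a_1\cdots a_j$, and put

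$$g(j)=f(s_j\,a_{j+1}\cdots a_\ell).$$

Then $g(0)=f(w)$ and $g(\ell)=f(s_\ell)=\mathcal C(w)$, and these differ by Lemma 1. Bisect the interval $[0,\ell]$, keeping $g\ne\mathcal C(w)$ at the left end and $g=\mathcal C(w)$ at the right end. After at most $\lceil\log_2 m\rceil$ membership queries we have an index $j$ with $g(j-1)\ne g(j)$. Add $e=a_{j+1}\cdots a_\ell$ to $E$ and start the next round.

Put $u=s_{j-1}a_j$ and $v=s_j$. Since $s_j$ is the $a_j$-successor of $s_{j-1}$, and $g(j-1)\neq g(j)$, just before $e$ is added we have

$$\mathrm{row}(u)=\mathrm{row}(v)\qquad\text{and}\qquad f(ue)\ne f(ve).\tag{1}$$

Any index with $g(j-1)\ne g(j)$ gives (1). The proof therefore also covers the search in [2], which tests a neighboring index at each step and costs a constant factor more.

### 4.1 Correctness and Complexity Analysis

Let $R=\max(1,\;n_1+n_2-2)$.

**Lemma 2.** *At all times $|S|\le n_1n_2$, and there are at most $R$ rounds.*

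*Proof.* For $i=1,2$, partition $\Sigma^*$ by grouping the strings $x$ according to the set

$$\{e\in E\mid xe\in L_i\},$$

and let $r_i$ be the number of classes. This set depends only on the state that the minimal DFA of $L_i$ reaches on $x$, so $r_i\le n_i$. Two strings have the same row exactly when they share a class in both partitions. The rows of $S$ are distinct, and hence

$$|S|\le r_1r_2\le n_1n_2.$$

Adding an experiment can only refine the partitions. In (1), the strings $u$ and $v$ share a class in both partitions, but for some $i$ exactly one of $ue$ and $ve$ lies in $L_i$. Adding $e$ therefore splits a class. So every round that receives a counterexample raises $r_1+r_2$, which never exceeds $n_1+n_2$.

If $n_1=n_2=1$, the sum cannot rise, and no counterexample occurs. Otherwise some $L_i$ is neither $\emptyset$ nor $\Sigma^*$, so $r_1+r_2\ge3$ already for $E=\{\lambda\}$. Then at most $n_1+n_2-3$ counterexamples occur. A round without a counterexample is the last. □

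**Theorem 1.** *On any two disjoint regular languages, $L^{Sep}$ halts and returns a minimal separating DFA.*

*Proof.* By Lemma 2, the loop in Candidate Generation always ends and there are finitely many rounds. By Lemma 1, the output is a minimal separating DFA. □

**Theorem 2.** *$L^{Sep}$ asks at most*

$$(kn_1n_2+1)R+(R-1)\lceil\log_2m\rceil$$

*membership queries and at most $4R$ containment queries. Moreover, it asks $O((n_1n_2)^2+n_1n_2\log m)$ membership queries and at most $4n_1n_2-1$ containment queries, as stated in [2].*

*Proof.* Since $S\subseteq\{\lambda\}\cup S\Sigma$, Lemma 2 shows that the table has at most $kn_1n_2+1$ rows and $R$ columns. The remaining membership queries belong to at most $R-1$ binary searches. Each round asks at most four containment queries. This proves the first sentence.

For the second, note that $(n_1-1)(n_2-1)\ge0$ gives $n_1+n_2-2\le n_1n_2-1$. If $n_1n_2>1$, then $R\le n_1n_2-1$ and both bounds follow. If $n_1n_2=1$, there is one round, and its candidate has one state. Then $K_1$ or $K_2$ is empty, which leaves at most three containment queries. □

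## 5 Conclusion

The correctness and query complexity of $L^{Sep}$ follow from counting the classes of two partitions, one for each input language. The count lowers the bound on containment queries from $O(n_1n_2)$ to $O(n_1+n_2)$. It also lowers the bound on membership queries to $O((n_1+n_2)(n_1n_2+\log m))$.

In compositional verification, suppose that $M_1$, $M_2$, and $P$ are DFAs and that the system satisfies $P$. Writing $|\cdot|$ for the number of states, we have $n_1\le|M_2|$ and $n_2\le|M_1||P|$. Hence $L^{Sep}$ finds a minimal assumption with fewer than $4(|M_2|+|M_1||P|)$ containment queries. As in [2], all bounds concern queries, and not the time spent finding a minimal consistent DFA.
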